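\documentclass[11pt]{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}

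\title{On the largest probability of $n$ equidistant points in high-dimensional grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $n\ge3$ vectors in $\R^d$ with iid entries from a finitely supported real law whose atoms have mass at most $1/N$, where $N\ge2$ is an integer. We prove that, once $d$ exceeds a threshold depending only on $n$, the probability that the vectors are equidistant is largest exactly when the law is uniform on an $N$-term arithmetic progression. Thus, for every such $d$ and every $N$, progressions are the only $N$-element sets $A\subset\R$ for which $A^d$ spans the greatest number of regular simplices with $n$ vertices. The inequality comes with a stability term, and extends to equilateral copies of any fixed graph with at least two edges. The proof combines a logarithm-free concentration bound for sums of products, an inverse theorem, and a local limit theorem whose error is Lipschitz in the law of the distances.
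\end{abstract}

\section{Introduction}

Fix $n\ge3$, put $m=\binom n2$, and fill $n$ vectors $\bX_1,\dots,\bX_n\in\R^d$ with independent copies of a finitely supported real random variable $X$. Write $p_d(X)$ for the probability that all their Euclidean distances agree. \citet{GMS} studied this probability for a fixed $X$ as $d\to\infty$. When the differences of the values of $X$ generate $\Z$, they obtain
\begin{equation}\label{eq:GMS}
p_d(X)\sim\Big(m(2\pi d)^{m-1}(\Var X)^{2(m-n)}\big(4(\Var X)^2+(n-2)C_1\big)^{n-1}\Big)^{-1/2},
\end{equation}
where $C_1=\Var((X-\E X)^2)$. For non-lattice supports they find a faster polynomial decay.

We fix the dimension instead, and ask \emph{which law makes equidistance most likely}. To keep $X$ away from a constant, we bound its largest atom
\[
\rho(X):=\max_x\P(X=x).
\]
Let $U_N$ be uniform on $[1:N]:=\{1,\dots,N\}$. In Theorem \ref{thm:main} we prove that there is $d_0(n)$ such that
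\begin{equation}\label{eq:intro}
p_d(X)\le p_d(U_N)\qquad\text{whenever}\quad d\ge d_0(n),\quad N\ge2,\quad\rho(X)\le1/N,
\end{equation}
with equality only when $X$ is uniform on an $N$-term arithmetic progression. The point is that $d_0$ depends neither on $X$ nor on $N$, so \eqref{eq:intro} solves an extremal problem exactly in each large fixed dimension. The same holds for isosceles triples, for pairs of segments of equal length, and for equilateral copies of any fixed graph with at least two edges. We do not compute $d_0$. Some threshold is necessary, see Remark \ref{rem:sharp}.

To see where the difficulty lies, take $n=3$ and let $X$ be uniform on $\{1,\dots,N-1,N+1\}$. Then $\Var X=(1+12N^{-2})\Var U_N$, and the right-hand side of \eqref{eq:GMS} favours $U_N$ by a relative amount of order $N^{-2}$. For fixed $d$ and large $N$, this is far below the accuracy of a local limit theorem. It is even below the total variation distance between $X$ and $U_N$, which is $1/N$. However, the \emph{distances} hardly notice the change. Those from $N$ to the other points are $1,\dots,N-1$, and those from $N+1$ are $2,\dots,N$, so only one has been replaced. Lemma \ref{lem:rigid} turns this into a general fact: for integer $X$ with $\rho(X)\le1/N$, the joint law of the distances moves by at most a constant times the relative excess of variance. In Theorem \ref{thm:lattice} we deduce that the two error terms cancel to the required precision.

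A second difficulty is that the support may be any subset of $\R$, for instance a box in a number field whose degree grows with $N$. We first need the order of magnitude of the maximum, with no loss in $N$. Theorem \ref{thm:order} gives
\begin{equation}\label{eq:introorder}
p_d(X)\le\big(C\rho(X)^2\sqrt{m/d}\,\big)^{m-1}\qquad\text{for }d\ge56(m-1),\quad\rho(X)\le1/2,
\end{equation}
with an absolute constant $C$. Theorem \ref{thm:inverse} shows that laws attaining this order are asymptotically lattice as $d\to\infty$. Lemma \ref{lem:trim} then shows that, near a progression, mass placed off the lattice or far away costs more than it gains, however small that mass is.

We close with related work. For arbitrary point sets in high dimension, the number of regular simplices is governed by configurations on orthogonal circles and spheres, see \citet{CDL} and \citet{CL}. For \emph{linear} equations, the optimality of progressions follows from rearrangement inequalities, see \citet{Lev}. Sharp bounds for sums of variables with bounded concentration appear in \citet{Jus} and \citet{Kur}. We know of no such inequality for our quadratic system, nor of an earlier exact result on \eqref{eq:intro}. Number fields of growing degree are serious competitors in problems mixing sums and products, as shown by \citet{BSSZ}. For uniform laws on arbitrary $N$-element sets and large fixed $d$, the best bound we can extract from earlier work is $O((N^{-2}\log N)^{m-1})$. It follows from \eqref{eq:holder} below and \citet[Proposition 4]{RNR}, which rests on \citet{GK}. Estimate \eqref{eq:introorder} removes the logarithms, at the price of a larger dimension. Its proof adapts the idea of squeezing small gaps into larger ones, as in \citet{RSSS}. Blocks of consecutive points are also combined with orthogonality by \citet{CDW}, for convex curves. The addition of level sets is the method of \citet{Halasz}, and applying Freiman-type theorems to them follows \citet{TV}.

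\section{The level sets of the characteristic function}\label{sec:level}

From now on, $G$ is a fixed simple graph on $[1:n]$ with $m\ge2$ edges, one of which is $12$. We let $p_d(X)$ be the probability that $|\bX_i-\bX_j|$ takes the same value on all edges $ij$, so that the introduction concerns $G=K_n$. All variables called $X$, $Y$ or $Z$ are real and finitely supported. For $\bx\in\R^n$ put
\[
\bV(\bx):=\big((x_i-x_j)^2-(x_1-x_2)^2\big)_{ij}\in\R^{m-1},
\]
where $ij$ runs over the edges other than $12$. Let $\bV:=\bV(X_1,\dots,X_n)$ for iid $X_i\sim X$. Then $\E\bV=0$, and $p_d(X)$ is the probability that $d$ independent copies of $\bV$ add up to zero.

Write $\T=\R/\Z$, $\ee(t)=\exp(2\pi it)$, and $\|t\|$ for the distance from $t$ to $\Z$. Let $\Gamma\subset\R$ be a finitely generated additive group containing $1$ and all products of two values of the variables under discussion. The homomorphisms $\theta:\Gamma\to\T$ form a torus $\widehat\Gamma$. Integrals and the symbol $\vol$ refer to Haar probability measure on $\widehat\Gamma$ or its powers. For $\Theta=(\theta_{ij})\in\widehat\Gamma^{m-1}$, let $\Theta(\bV)=\sum\theta_{ij}(V_{ij})$. Orthogonality gives
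\[
p_d(X)=\int\varphi^d,\qquad\text{where}\quad\varphi(\Theta):=\E\,\ee(\Theta(\bV)).
\]
Except in Theorem \ref{thm:products}, $Y$ and $Z$ denote independent copies of $X_1-X_2$. Their atoms are at most $\rho(X)$. Set
\[
\psi(\theta):=\E\,\ee(\theta(YZ))=\E_Z\big|\E_X\,\ee(\theta(XZ))\big|^2\in[0,1].
\]
For an edge $ij\ne12$, the only term of $\Theta(\bV)$ involving both $X_i$ and $X_j$ is $-2\theta_{ij}(X_iX_j)$. Conditioning on the other variables and applying the Cauchy--Schwarz inequality twice, we get
\begin{equation}\label{eq:CS}
|\varphi(\Theta)|^4\le\psi(2\theta_{ij}).
\end{equation}
Doubling preserves Haar measure on a torus, so taking the geometric mean over $ij$ yields
\begin{equation}\label{eq:holder}
\int|\varphi|^s\le\Big(\int\psi^{s/(4m-4)}\Big)^{m-1}\qquad(s>0).
\end{equation}
Up to and including Lemma \ref{lem:freiman}, the letters $c,C$ stand for positive absolute constants.

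\begin{theorem}\label{thm:products}
Let $Y,Z$ be any independent variables with $\rho(Y),\rho(Z)\le\rho\le1$, and let $f(\theta)=\E\,\ee(\theta(YZ))$. Then
\[
\int|f|^{14}\le C\rho^2.
\]
In particular, for finite $A\subset\R$, $t\in\R$ and $k\ge14$, the equation $a_1b_1+\dots+a_kb_k=t$ has at most $C|A|^{2k-2}$ solutions in $A$.
\end{theorem}

\begin{proof}
Let $N$ be the largest power of two not exceeding $1/\rho$. A law with atoms at most $1/N$ is a mixture of uniform laws on $N$-element subsets of its support. By Minkowski's inequality, we may assume that $Y$ and $Z$ are uniform on sets $A$ and $B$ of size $N$. It suffices to prove
\begin{equation}\label{eq:spectrum}
\vol\{|f|\ge u\}\le Cu^{-13}N^{-2}\qquad\text{for }u=1,\tfrac12,\tfrac14,\dots
\end{equation}
Put $K=8/u$ and $h=8/u^2$. If $N<Kh$, then \eqref{eq:spectrum} is trivial, so suppose that $Kh$ divides $N$.

Cut $A$ into \emph{runs} of $h$ consecutive elements. List the runs by increasing diameter, and group them in this order into sets $A_1,\dots,A_K$ of size $N/K$. List $B$ by increasing modulus, and cut it into sets $B_1,\dots,B_K$ of size $N/K$. Let $f_{ij}(\theta)$ be the mean of $\ee(\theta(ab))$ over $A_i\times B_j$. If $|f(\theta)|\ge u$, then $|f_{ij}(\theta)|\ge u/2$ for at least $uK^2/2=4K$ pairs $(i,j)$. Two of these lie on the same diagonal, that is,
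\begin{equation}\label{eq:twocells}
|f_{ij}(\theta)|,\ |f_{i'j'}(\theta)|\ge u/2\qquad\text{with}\quad i-i'=j-j'>0.
\end{equation}
Fix one of the at most $K^3$ possible quadruples $(i,j,i',j')$, and define
\[
F(\theta)=\E_{b\in B_j}\big|\E_{a\in A_i}\ee(\theta(ab))\big|^2,\qquad
F'(\theta)=\E_{(a,a')}\big|\E_{b\in B_{j'}}\ee(\theta((a-a')b))\big|^2.
\]
Here $(a,a')$ is a uniform pair of distinct elements from a common run of $A_{i'}$. The Cauchy--Schwarz inequality gives $|f_{ij}|^2\le F$. Applied to the choice of $b$ and of the run, it gives $|f_{i'j'}|^2\le1/h+\sqrt{F'}$. Hence \eqref{eq:twocells} implies $FF'\ge u^6/256$.

On the other hand, $\int FF'$ is the probability that
\[
b(a_1-a_2)=(a-a')(b_1-b_2),
\]
where $a_1,a_2\in A_i$, $b\in B_j$, $b_1,b_2\in B_{j'}$ and $(a,a')$ are uniform and independent. Since $j>j'$, we have $b\ne0$ and $|b_1-b_2|\le2|b|$, so the equation forces $|a_1-a_2|\le2|a-a'|$. Since $i>i'$, every run of $A_i$ has diameter at least $|a-a'|$. Thus at most one whole run of $A_i$ lies strictly between $a_1$ and $a_2$, which leaves at most $5h$ choices of $a_2$ for each $a_1$. Finally, $b_2$ is determined by the other variables. Therefore $\int FF'\le5h(K/N)^2$, and Markov's inequality gives
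\[
\vol\{|f|\ge u\}\le K^3\cdot256u^{-6}\cdot5hK^2N^{-2},
\]
which is \eqref{eq:spectrum}. The last assertion follows by Fourier inversion.
\end{proof}

We now turn to the level sets $L_r:=\{\theta:1-\psi(\theta)\le r^2\}$, $r>0$. They are compact symmetric neighbourhoods of $0$. As $\sqrt{2(1-\psi(\theta))}$ is the $L^2$ norm of $1-\ee(\theta(YZ))$, they satisfy $L_r+L_{r'}\subset L_{r+r'}$.

\begin{lemma}\label{lem:growth}
Let $\rho(X)\le\rho\le1/2$ and $v(r):=\vol(L_r)/(r\rho^2)$. For $0<r\le1/4$ and real $k\ge14$,
\[
v(r/2)\le v(r)\le C\qquad\text{and}\qquad
\rho^{-2}\int\psi^k\le Cv(r)k^{-1/2}+C\exp(-kr^2).
\]
\end{lemma}

\begin{proof}
Since $\int\psi=\P(YZ=0)\le3/4$, we have $\vol L_{1/4}\le4/5$. By \citet{Macbeath}, non-empty compact subsets of a torus satisfy $\vol(S+S')\ge\min(1,\vol S+\vol S')$. It follows that $\vol L_r\ge\lfloor r/t\rfloor\vol L_t$ for $t\le r\le1/4$. In particular, $v(r/2)\le v(r)$ and $v(t)\le2v(r)$. Theorem \ref{thm:products} gives $v(1/4)\le C$, and so $v(r)\le C$. Next,
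\[
\int_{L_r}\psi^k\le\int_{L_r}\exp(-k(1-\psi))=\int_0^\infty2kt\exp(-kt^2)\vol L_{\min(t,r)}\,dt\le C\rho^2v(r)k^{-1/2}.
\]
Outside $L_r$ we use $\psi^k\le C\psi^{14}\exp(-kr^2)$ and Theorem \ref{thm:products}.
\end{proof}

If the level sets grow almost as slowly as possible, then $YZ$ is nearly a lattice variable. We use Freiman's theorem \citep[Theorem 2.11]{Nathanson}: \emph{if $p$ is prime and $S\subset\Z/p\Z$ satisfies $|S|\le p/35$ and $|S+S|\le2.4|S|-3$, then $S$ lies in an arithmetic progression with at most $|S+S|-|S|+1$ terms.} The passage from cyclic groups to a torus is in the manner of \citet{Bilu}.

\begin{lemma}\label{lem:freiman}
Let $X$ be non-constant. If $\vol L_r<1/35$ and $\vol L_{2r}\le2.2\vol L_r$, then for some $g>0$,
\[
\P(YZ\notin g\Z)+\E\min\big(1,\vol(L_r)|YZ|/g\big)^2\le Cr^2.
\]
\end{lemma}

\begin{proof}
Identify $\widehat\Gamma$ with $\T^s$. For a prime $p$, let $H_p$ be generated by $(1,b,\dots,b^{s-1})/p$, where $b=\lfloor\log p\rfloor$. For each fixed non-zero $w\in\Gamma$ and all large $p$, no generator of $H_p$ vanishes at $w$. By Weyl's criterion, $H_p$ equidistributes as $p\to\infty$. The level sets have null boundaries, because $\psi$ is a non-constant trigonometric polynomial. Thus $S:=L_r\cap H_p$ satisfies $|S|\sim p\vol L_r$ and $|S+S|\le(2.2+o(1))|S|$.

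For large $p$, Freiman's theorem places $S$ in a progression with at most $1.3|S|$ terms, whose difference $\omega$ generates $H_p$. If $|k|\le|S|/2$, then $S\cup(S+k\omega)$ has at most $1.8|S|$ elements, so $k\omega\in S-S\subset L_{2r}$. Write $\omega(w)=a(w)/p$ with $a(w)$ an integer of modulus less than $p/2$. The mean of $1-\cos2\pi kx$ over the integers $|k|\le K$ is at least $c\min(1,K\|x\|)^2$ for $K\ge1$. Averaging $1-\psi(k\omega)\le4r^2$ therefore gives
\[
\E\min\big(1,\vol(L_r)|a(YZ)|\big)^2\le Cr^2.
\]
Pass to a subsequence of primes along which, for every value $w$ of $YZ$, either $a(w)$ is constant or $|a(w)|\to\infty$. For two values $w,w'$ of the first kind, $\omega$ vanishes at $a(w')w-a(w)w'$, so this number is zero. Likewise, $a(w)=0$ only for $w=0$. Hence there is $g>0$ with $w=\pm a(w)g$ for all values of the first kind. Letting $p\to\infty$ finishes the proof.
\end{proof}

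To express uniformity in $N$ and $X$, we work with \emph{sequences} of triples $(d,N,X)$ in which $d\to\infty$ and the integers $N\ge2$ are arbitrary. We suppress the index. Constants may now depend on $G$ and on the sequence, but not on the index, and inequalities are asserted for all sufficiently late terms. We put
\[
\kappa:=(N^2\sqrt d\,)^{-(m-1)},
\]
and call a sequence \emph{tame} if
\begin{itemize}
\item[(T1)] $\rho(X)\le(1+o(1))/N$;
\item[(T2)] $\P(X\notin\Z)\to0$, and the variables $X/N$ are tight;
\item[(T3)] $\limsup\P(Y\in q\Z)<1$ for every fixed integer $q\ge2$.
\end{itemize}
For example, $(d,N,U_N)$ is always tame. Conditioning $X$ on events whose probability tends to one preserves tameness.

\begin{theorem}\label{thm:inverse}
Suppose that a sequence satisfies $\rho(X)\le1/N$ and $p_d(X)\ge c\kappa$. Then it has a subsequence which becomes tame when each $X$ is replaced by a suitable $aX+b$ with $a\ne0$.
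\end{theorem}

\begin{proof}
\emph{Step 1: a lattice for the products.} Use Lemma \ref{lem:growth} with $\rho=1/N$ and $k=d/(4m-4)$. By \eqref{eq:holder}, $N^2\int\psi^k\ge ck^{-1/2}$, and so $v(k^{-1/4})\ge c$. Along the scales $2^ik^{-1/4}\le k^{-1/8}$, whose number tends to infinity, $v$ is non-decreasing and bounded. Hence there are scales $r\to0$ with $v(r)\ge c$ and $v(2r)\le1.1v(r)$. Since $cr\le N^2\vol L_r\le Cr$, Lemma \ref{lem:freiman} applies. It gives $\P(YZ\notin g\Z)\le Cr^2$ and
\[
\P(|Y|>tN\sqrt g)^2\le\P(|YZ|>t^2N^2g)\le C(r^2+t^{-4})\qquad(t>0).
\]
Thus $Y/(N\sqrt g)$ is tight. These conclusions survive if we multiply $X$ by $a>0$ and $g$ by $a^2$.

\emph{Step 2: a lattice for the factors.} Here we must control denominators, a problem akin to those in \citet{GW}. Call a value $y\ne0$ of $Y$ \emph{typical} if $\P(yZ\notin g\Z)\le r$. By Markov's inequality, $Y$ is zero or typical with probability $1-o(1)$. In particular, it is typical with probability at least $1/2-o(1)$. For typical $y,y'$, there is a typical $z$ with $yz,y'z\in g\Z$. So after a dilation, all typical values and $g$ are rational.

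For each prime $p$, let $k_p$ be the least integer such that $\P(Y\text{ typical},\ \ord_pY\le k_p)>1/100$. Only finitely many $k_p$ are non-zero, and a further dilation makes them all zero. For typical $y$ and any $p$, there is then a typical $z$ with $\ord_pz\le0$ and $yz\in g\Z$, whence $\ord_py\ge\ord_pg$. Choosing $y$ with $\ord_py\le0$ shows that $\ord_pg\le0$. Thus $g=1/D$ for a positive integer $D$, and the denominator $b(y)$ of each typical $y$ divides $D$.

By the minimality of $k_p$, we have $\P(Y\text{ typical},\ p\mid b(Y))\le1/100$. Summing over the primes dividing $D$ gives
\[
\E[\log b(Y);\ Y\text{ typical}]\le\tfrac1{100}\log D,\qquad\text{so}\qquad
\P(Y\text{ typical},\ b(Y)>D^{1/8})\le0.08.
\]
Fix $t$ with $\P(|Y|>tN/\sqrt D)\le0.1$. With probability at least $1/4$, $Y$ is a non-zero fraction of denominator at most $D^{1/8}$ and modulus at most $tN/\sqrt D$. There are at most $2tND^{-1/4}$ such fractions, each of probability at most $1/N$. Therefore $D\le(8t)^4$. After multiplying $X$ by $D$, we have $\P(Y\in\Z)\to1$, and $Y/N$ is tight.

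\emph{Step 3: normalisation.} Pass to a subsequence on which $\P(Y\in q\Z)$ converges for every integer $q\ge1$. Fix $t$ with $\P(|Y|>tN)\le0.1$. If the limit for $q$ equals one, counting the non-zero multiples of $q$ in $[-tN,tN]$ gives $2t/q\ge0.4$. So there is a largest such $q$, and dividing $X$ by it secures (T3). Translate $X$ so that $\P(X\notin\Z)\le\P(Y\notin\Z)$, and then by an integer so that it has a median $x_0\in[0,1)$. The symmetrisation inequality $\P(|X-x_0|>s)\le2\P(|Y|>s)$ gives (T2).
\end{proof}

\section{Main results}

\subsection{The order of magnitude}

\begin{theorem}\label{thm:order}
There is an absolute constant $C$ such that, if $\rho(X)\le1/2$ and $d\ge56(m-1)$, then
\[
p_d(X)\le\big(C\rho(X)^2\sqrt{m/d}\,\big)^{m-1}.
\]
\end{theorem}

\begin{proof}
Combine \eqref{eq:holder} with Lemma \ref{lem:growth} for $r=1/4$ and $k=d/(4m-4)$.
\end{proof}

\subsection{The lattice case}

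Let $\lambda\in\{0,\frac12\}^{m-1}\subset\T^{m-1}$. Since $(x_i-x_j)^2\equiv x_i+x_j\pmod2$ for integers, there is a set of vertices $S(\lambda)$ such that
\begin{equation}\label{eq:parity}
\ee(\lambda\cdot\bV(\bx))=\prod_{i\in S(\lambda)}(-1)^{x_i}\qquad(\bx\in\Z^n).
\end{equation}
Let $\Lambda$ consist of those $\lambda$ for which $S(\lambda)$ is empty. For non-constant $X$, define the Gaussian approximation
\[
\tp_d(X):=\frac{|\Lambda|}{\sqrt{(2\pi d)^{m-1}\det\Var(\bV)}}.
\]
The elements of $\Lambda$ correspond to the edge sets of even size in which every degree is even. For $G=K_n$ there are $2^{m-n}$ of these, and Proposition \ref{prop:cov} shows that $\tp_d(X)$ is the right-hand side of \eqref{eq:GMS}.

\begin{theorem}\label{thm:lattice}
As $d\to\infty$, uniformly in $N\ge2$,
\begin{equation}\label{eq:uniform}
p_d(U_N)\sim\tp_d(U_N)\asymp\kappa.
\end{equation}
Moreover, consider a tame sequence in which $X$ is integer-valued, $|X|\le d^{1/100}N$, and $\rho(X)\le1/((1-\eta)N)$ with $0\le\eta\to0$. Then there are sets $I$ of $N$ consecutive integers such that, with $\eps=\P(X\notin I)$,
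\begin{equation}\label{eq:lattice}
\max\big(p_d(X)-p_d(U_N),\ \tp_d(X)-\tp_d(U_N)\big)\le\big(C\eta-c\,\eps(\eps+1/N)\big)\kappa.
\end{equation}
\end{theorem}

The slack $\eta$ will be needed in the general case. The heart of the proof is the following lemma, whose constants depend only on $G$. We write $\tau$ for the total variation distance between the laws of $\bV$ under $X$ and under $U_N$, and $\mu_4$ for the fourth central moment.

\begin{lemma}\label{lem:rigid}
Let $N\ge2$ and $0\le\eta\le1/32$, and let $X$ be integer-valued with $\rho(X)\le1/((1-\eta)N)$. Then $\Var X\ge N^2/32$. Moreover, there are $\Delta\in[0,1]$ and a set $I$ of $N$ consecutive integers such that, with $\eps=\P(X\notin I)$,
\begin{align}
\tau+\eps(\eps+1/N)&\le C(\Delta+\eta),\label{eq:rigid1}\\
\tp_d(X)&\le(1-c\Delta+C\eta)\,\tp_d(U_N).\label{eq:rigid2}
\end{align}
For $\eta=0$ one can take $\Delta=\min(1,\Var X/\Var U_N-1)$.
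\end{lemma}

\begin{proof}
Suppose that $X'$ is integer-valued with $\rho(X')\le1/N$, and that $U$ is uniform on the $N$ integers nearest to some $b\in\R$, with a tie broken arbitrarily. Then $|X'-b|$ stochastically dominates $|U-b|$. As $U$ is symmetric about its mean, this gives
\begin{equation}\label{eq:dominate}
\E(X'-b)^2\ge\Var U_N+(b-\E U)^2,\qquad\E(X'-b)^4\ge\mu_4(U_N).
\end{equation}

We first prove \eqref{eq:rigid1} for $\eta=0$. Let $I$ consist of the $N$ integers nearest to $\E X$, and let $U$ be uniform on $I$. Write $\Var X=(1+\Delta')\Var U_N$. Translate so that $\E U=0$, and let $\nu,u$ be the laws of $X,U$, which now live on $\Z+(N+1)/2$. By \eqref{eq:dominate}, $(\E X)^2\le\Delta'\Var U_N$. Hence $\Delta'\ge0$ and
\[
\E X^2-\E U^2\le2\Delta'\Var U_N\le\Delta'N^2/6.
\]
The signed measure $\nu-u$ is non-positive on $|x|<N/2$ and non-negative on $|x|>N/2$. Therefore
\begin{equation}\label{eq:transport}
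T:=\sum_x\Big||x|-\frac N2\Big|\,|\nu(x)-u(x)|\le\frac2N\sum_x\Big(x^2-\frac{N^2}4\Big)(\nu(x)-u(x))\le\frac{\Delta'N}3.
\end{equation}
Outside $I$, the variable $|X|-N/2$ takes the values $\frac12,\frac32,\dots$, each with probability at most $2/N$. So $T\ge\eps/2$. Spreading each of these atoms evenly over the unit interval around it gives a density at most $2/N$ on $[0,\infty)$, so also $T\ge N\eps^2/4$. It follows that $\eps(\eps+1/N)\le2\Delta'$.

To bound $\tau$, let $F$ be a function of $\bV(\bx)$ with $|F|\le1$. Expand $\int F\,d\nu^{\otimes n}-\int F\,du^{\otimes n}$ using $\nu=u+(\nu-u)$. The terms with at least two factors $\nu-u$ contribute $O(\eps^2)=O(\Delta')$. Each remaining term has the form $\sum_xh(x)(\nu(x)-u(x))$, where $h(x)$ is the mean of $F$ when one coordinate equals $x$ and the others are independent copies of $U$.

Since $\bV$ is invariant under reflection, $h$ is even. Since $\bV$ is invariant under translation, increasing $x$ by one has the same effect as decreasing all the other coordinates by one. This changes each of their laws by $2/N$ in $\ell^1$, so $|h(x+1)-h(x)|\le2n/N$. Consequently,
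\[
\Big|h(x)-h\Big(\frac{N-1}2\Big)\Big|\le\frac{2n}N\Big||x|-\frac{N-1}2\Big|\le\frac{4n}N\Big||x|-\frac N2\Big|.
\]
As $\nu-u$ has total mass zero, the term is at most $4nT/N$ in modulus, which is $O(\Delta')$ by \eqref{eq:transport}. The left-hand side of \eqref{eq:rigid1} is bounded, so \eqref{eq:rigid1} holds with $\Delta=\min(1,\Delta')$.

For general $\eta$, multiply the law of $X$ by $1-\eta$. Distribute the missing mass over the $N$ integers nearest to $\E X$, keeping all atoms at most $1/N$. This is possible because the spare capacity there is at least $\eta$. Call the resulting variable $X'$, and take the $I$, $\Delta'$ and $\Delta$ given by the argument above for $X'$. The laws of $X$ and $X'$ are within $\eta$ in total variation, so \eqref{eq:rigid1} follows.

Finally, $\E|X'-\E X|^k\le\E|X-\E X|^k+\eta(N/2)^k$ for $k=2,4$. Using \eqref{eq:dominate}, $\Var U_N\ge N^2/16$ and $\mu_4(U_N)\ge N^4/256$, we obtain
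\[
\Var X\ge(1-4\eta)(1+\Delta')\Var U_N,\qquad\mu_4(X)\ge(1-16\eta)\mu_4(U_N).
\]
In particular, $\Var X\ge N^2/32$. Also $\mu_4(U_N)=(N^2-1)(3N^2-7)/240\le2(\Var U_N)^2$. We may thus apply Proposition \ref{prop:cov} with $(s_0,w_0)=(1-16\eta)\big((\Var U_N)^2,\mu_4(U_N)\big)$. It gives
\[
\tp_d(X)\le(1+\Delta')^{-1/3}(1-16\eta)^{-(m-1)/2}\,\tp_d(U_N),
\]
which implies \eqref{eq:rigid2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
The point $(\theta_{ij}(1))_{ij}$ is uniformly distributed on $\T^{m-1}$. Write it as
\begin{equation}\label{eq:xi}
(\theta_{ij}(1))_{ij}=\lambda+\xi/N^2,\qquad\lambda\in\Lambda,\quad\xi\in\R^{m-1}\text{ as short as possible},
\end{equation}
and let $\fM:=\{\Theta:|\xi|\le d^{-2/5}\}$. For functions of $\xi$, Haar measure on $\fM$ becomes $|\Lambda|N^{-2(m-1)}d\xi$. Hence, for fixed $k\ge0$,
\begin{equation}\label{eq:moments}
\int_\fM|\xi|^k\exp(-cd|\xi|^2)=O(\kappa d^{-k/2}).
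\end{equation}
For every tame sequence, Proposition \ref{prop:decay} gives $|\varphi|\le1-cd^{-4/5}$ outside $\fM$, while \eqref{eq:holder} and Theorem \ref{thm:products} give
\begin{equation}\label{eq:meanvalue}
\int|\varphi|^{56(m-1)}\le CN^{-2(m-1)}.
\end{equation}
Together these show that, for every tame sequence,
\begin{equation}\label{eq:minor}
\int_{\fM^c}|\varphi|^{d/2}\le\kappa\exp(-cd^{1/5}).
\end{equation}

Now let $X$ be as in the statement, and put $R_0=d^{1/100}$, $\bW=\bV/N^2$ and $Q(\xi)=2\pi^2\E(\xi\cdot\bW)^2$. Then $|\bW|\le CR_0^2$. Lemma \ref{lem:rigid} and Proposition \ref{prop:cov} give $Q(\xi)\ge c|\xi|^2$. On $\fM$ we have $\varphi=\E\,\ee(\xi\cdot\bW)$, so
\begin{equation}\label{eq:taylor}
\varphi=1-Q+O(R_0^6|\xi|^3)=\exp\big(-Q+O(R_0^6|\xi|^3)\big),\qquad dR_0^6|\xi|^3\le R_0^6d^{-1/5}\to0.
\end{equation}
Moreover,
\begin{equation}\label{eq:gauss}
\tp_d(X)=|\Lambda|N^{-2(m-1)}\int_{\R^{m-1}}\exp(-dQ(\xi))\,d\xi=O(\kappa).
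\end{equation}
Thus $p_d(X)=\tp_d(X)+o(\kappa)$. For $X=U_N$ we have $Q\asymp|\xi|^2$, and \eqref{eq:uniform} follows.

We claim that the errors for $X$ and $U_N$ nearly coincide:
\begin{equation}\label{eq:lipschitz}
\big|(p_d(X)-\tp_d(X))-(p_d(U_N)-\tp_d(U_N))\big|\le C\tau\kappa d^{-1/10}.
\end{equation}
Let $\varphi_t$ and $Q_t$ interpolate linearly between the functions belonging to $U_N$, at $t=0$, and to $X$, at $t=1$. They come from a mixture of the two laws of $\bW$, so they satisfy \eqref{eq:taylor}. Both laws are centred. Integrating the Taylor remainder against their difference, we find on $\fM$ that
\[
|\dot\varphi+\dot Q|\le C\tau R_0^6|\xi|^3,\qquad|\dot Q|\le C\tau R_0^4|\xi|^2,
\]
where dots denote derivatives in $t$. Hence, on $\fM$,
\begin{align*}
\big|\partial_t\big(\varphi_t^d-\exp(-dQ_t)\big)\big|
&=\big|d\varphi_t^{d-1}(\dot\varphi+\dot Q)+d\dot Q\big(\exp(-dQ_t)-\varphi_t^{d-1}\big)\big|\\
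&\le C\tau R_0^{10}d^{-1/5}(1+d|\xi|^2)\exp(-cd|\xi|^2).
\end{align*}
By \eqref{eq:moments}, this contributes $O(\tau\kappa d^{-1/10})$. Outside $\fM$ we use \eqref{eq:minor} together with
\begin{equation}\label{eq:crude}
|\varphi_1^d-\varphi_0^d|\le2d\tau\big(|\varphi_1|^{d-1}+|\varphi_0|^{d-1}\big).
\end{equation}
For $|\xi|>d^{-2/5}$, the two integrands in \eqref{eq:gauss} differ by at most $Cd\tau R_0^4|\xi|^2\exp(-cd|\xi|^2)$. Both of these contributions are $O(\tau\kappa\exp(-cd^{1/5}))$, which proves \eqref{eq:lipschitz}.

By \eqref{eq:rigid1}, the right-hand side of \eqref{eq:lipschitz} is $o(1)(\Delta+\eta)\kappa$. By \eqref{eq:rigid2}, both differences in \eqref{eq:lattice} are therefore at most $(C\eta-c\Delta)\kappa$. One more use of \eqref{eq:rigid1} gives \eqref{eq:lattice}.
\end{proof}

\subsection{The general case}

A tame variable may still take a few non-integer or very large values. Discarding them enlarges the other atoms, and this produces the term $C\eta$ in \eqref{eq:lattice}. The next lemma shows that keeping them costs more.

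\begin{lemma}\label{lem:trim}
Consider a tame sequence with $\rho(X)\le1/N$, and let $R\to\infty$ with $R\le d^{1/100}$. Call a number \emph{regular} if it lies in $\Z\cap[-RN,RN]$, and \emph{stray} otherwise. Let $\eta=\P(X\text{ is stray})$, and let $X^*$ be $X$ conditioned to be regular. Then:
\begin{itemize}
\item[(i)] $p_d(X)\le\tp_d(X^*)+o(\kappa)$;
\item[(ii)] if $\P(X\notin[1:N])\le R^{-6}$, then $p_d(X)\le p_d(X^*)-M\eta\kappa$ for every fixed $M>0$.
\end{itemize}
\end{lemma}

\begin{proof}
By (T2), $\eta\to0$, and $X^*$ satisfies the hypotheses of Theorem \ref{thm:lattice}. Let $\varphi_*$, $\bW$ and $Q$ refer to $X^*$. Put $q=1-(1-\eta)^n$, so that $\eta\le q\to0$. Then
\[
\varphi=(1-q)\varphi_*+q\chi,
\]
where $\chi$ is the characteristic function of $\bV$ given that some $X_i$ is stray.

On $\fM$, \eqref{eq:taylor} gives
\[
|\varphi|^d\le\exp\big(-d(1-q)(1-|\varphi_*|)\big)\le(1+o(1))\exp(-(1-q)dQ).
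\]
Now (i) follows from \eqref{eq:minor} and \eqref{eq:gauss}.

For (ii), we may assume $\eta>0$. With $K$ binomial with parameters $d$ and $q$,
\begin{equation}\label{eq:binomial}
p_d(X)=\sum_k\P(K=k)J_k,\qquad J_k:=\int\varphi_*^{d-k}\chi^k.
\end{equation}
Each $J_k$ is a probability, and $J_0=p_d(X^*)$.

\emph{Step 1: the cost of taking absolute values.} The hypothesis gives $\E(X^*/N)^6\le C$, so $\E|\bW|^3\le C$. On $\fM$ we therefore have $\log\varphi_*=-Q+O(|\xi|^3)$ and $Q\asymp|\xi|^2$. For $1\le k\le d/2$,
\begin{align*}
|\varphi_*|^{d-k}-\operatorname{Re}\varphi_*^d
&=|\varphi_*|^{d-k}(1-|\varphi_*|^k)+|\varphi_*|^d\big(1-\cos(d\arg\varphi_*)\big)\\
&\le C(k|\xi|^2+d^2|\xi|^6)\exp(-cd|\xi|^2).
\end{align*}
By \eqref{eq:moments} and \eqref{eq:minor},
\begin{equation}\label{eq:abs}
\int|\varphi_*|^{d-k}\le J_0+C\kappa k/d.
\end{equation}

\emph{Step 2: the effect of a stray entry.} Let $\fC\subset\fM$ be the set where $\|\theta_{ij}(1)\|\le N^{-2}d^{-1/2}$ for all $ij$. It has volume $2^{m-1}\kappa$, and $|\varphi_*|^d\ge c$ on it. We claim that
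\begin{equation}\label{eq:stray}
|\chi|\le1-cR^2/d\quad\text{on a subset of }\fC\text{ of volume at least }c\kappa.
\end{equation}
Sample $x$ from the law of $X$ conditioned to be stray. Given $x$, form two independent $n$-tuples, each with $x$ in a uniformly chosen position and iid copies of $X^*$ elsewhere. Let $\bV'$ and $\bV''$ be their images under the map $\bV$, and let $\chi_x$ be the conditional characteristic function of either.

Fix an edge $ij\ne12$. With probability at least $n^{-2}$, the first position lies in $\{i,j\}\setminus\{1,2\}$ and the second in $\{1,2\}\setminus\{i,j\}$. In that case
\[
w:=V'_{ij}-V''_{ij}=(x-z_1)^2+(x-z_2)^2-y_1^2-y_2^2,
\]
where $z_1,z_2$ are independent copies of $X^*$, and $y_1,y_2$ are differences of regular entries. Call $w$ \emph{far} if $w\notin\Z$ or $|w|\ge RN^2$. Note that $w\equiv2x^2-2x(z_1+z_2)$ modulo $1$. There are three cases.
\begin{itemize}
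\item If $x\in\Z$, then $|x|>RN$. Thus $w$ is far when all regular entries lie in $[1:N]$, which has probability $1-o(1)$.
\item If $x\in\Z+\frac12$, then $w\in\Z+\frac12$.
\item If $2x\notin\Z$, then for given $z_2$, no two consecutive values of $z_1$ make $w$ an integer. So $w\in\Z$ has probability at most $\lceil N/2\rceil/N+o(1)\le2/3+o(1)$.
\end{itemize}
Overall, $w$ is far with probability at least $1/(4n^2)$.

Put $\zeta=R/(8\sqrt d)$, which tends to zero, and let $\Theta$ be uniform on $\fC$. Fix $\bV',\bV''$ with $w$ far, and fix all coordinates of $\Theta$ except $\theta_{ij}$. Then $\|\Theta(\bV'-\bV'')\|<\zeta$ has probability at most $1/2$. Indeed, if $w\in\Z$, then $\theta_{ij}(w)$ is uniform on a real interval of length at least $16\zeta$, reduced modulo $1$, and the probability is at most $2\zeta+1/8$. If $w\notin\Z$, some $\theta\in\widehat\Gamma$ has $\theta(1)=0$ and $\|\theta(w)\|\ge1/4$. Adding it to $\theta_{ij}$ preserves $\fC$ and moves the event to a disjoint one.

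By Fubini's theorem, for a proportion at least $1/(16n^2)$ of the points $\Theta\in\fC$ we have $\P(\|\Theta(\bV'-\bV'')\|\ge\zeta)\ge1/(16n^2)$. For these points,
\[
\E(1-|\chi_x|^2)=\E\big(1-\cos2\pi\Theta(\bV'-\bV'')\big)\ge c\zeta^2.
\]
Given that some $X_i$ is stray, exactly one is stray with probability at least $1/2$. Hence $1-|\chi|\ge\frac14\E(1-|\chi_x|^2)$, which proves \eqref{eq:stray}.

\emph{Step 3: summation.} By \eqref{eq:abs} and \eqref{eq:stray}, for $1\le k\le d/2$,
\[
J_k\le\int|\varphi_*|^{d-k}|\chi|^k\le J_0+\kappa\big(Ck/d-c\min(1,kR^2/d)\big).
\]
Since $R\to\infty$, there is a fixed $\sigma\in(0,1/2)$, depending on $M$, such that $J_k\le J_0-2M\kappa k/d$ for $0\le k\le\sigma d$. For larger $k$ we use $|q\chi|\le\min(q,|\varphi|+|\varphi_*|)$ and \eqref{eq:meanvalue}. Because $q\to0$,
\[
\sum_{k>\sigma d}\P(K=k)J_k\le\sum_{k>\sigma d}\binom dk\int|q\chi|^k\le C2^dq^{\sigma d-56(m-1)}N^{-2(m-1)}=o(q\kappa).
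\]
Similarly, $\P(K>\sigma d)\le2^dq^{\sigma d}=o(q)$, so $\E[K/d;\ K\le\sigma d]=(1-o(1))q$. Substituting in \eqref{eq:binomial} gives $p_d(X)\le J_0-(2M-o(1))q\kappa$, and (ii) follows.
\end{proof}

To state the final result, let $\delta_N(X)$ be the minimum of $\P(X\notin P)$ over all $N$-term arithmetic progressions $P\subset\R$. When $\rho(X)\le1/N$, this is the total variation distance to the nearest uniform law on such a progression.

\begin{theorem}\label{thm:main}
For every simple graph $G$ with at least two edges, there are $d_0$ and $c>0$, depending only on $G$, with the following property. Let $d\ge d_0$ and $N\ge2$ be integers, and let $X$ be a finitely supported real random variable with $\rho(X)\le1/N$. Then, with $\delta=\delta_N(X)$,
\begin{equation}\label{eq:main}
p_d(X)\le\Big(1-c\,\delta\Big(\delta+\frac1N\Big)\Big)\,p_d(U_N).
\end{equation}
In particular, $p_d(X)\le p_d(U_N)$, with equality if and only if $X$ is uniform on an $N$-term arithmetic progression.
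\end{theorem}

\begin{remark}
Let $X$ be uniform on a set $A\subset\R$ of size $N\ge2$. For $G=K_n$, the number of regular simplices with $n$ vertices in $A^d$ equals $(N^{nd}p_d(X)-N^d)/n!$. So for $d\ge d_0$, it is maximised precisely by the progressions. Taking for $G$ two adjacent or two disjoint edges gives the same conclusion for the number of solutions in $A^d$ of
\[
|\boldsymbol x-\boldsymbol y|=|\boldsymbol x-\boldsymbol z|,\qquad\text{or of}\qquad|\boldsymbol x-\boldsymbol y|=|\boldsymbol z-\boldsymbol w|.
\]
By \eqref{eq:uniform}, the maximal probability for $K_n$ obeys \eqref{eq:GMS} uniformly in $N$, with $\Var X=(N^2-1)/12$ and $C_1=(N^2-1)(N^2-4)/180$.
\end{remark}

\begin{remark}\label{rem:sharp}
The theorem fails in low dimension. There is no equilateral triangle in $\Z^2$, whereas for $t=2-\sqrt3$ the grid $\{0,t,1\}^2$ contains the equilateral triangle $(0,0),(1,t),(t,1)$.

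For fixed large $d$, the quadratic dependence on $\delta$ cannot be improved. Let $X$ be uniform on $[1:N-k]\cup[N+1:N+k]$ with $1\le k\le N/10$. Then $\delta=k/N$ and $\Var X=(1+O(\delta^2))\Var U_N$, so $\tau=O(\delta^2)$ by Lemma \ref{lem:rigid}. Now \eqref{eq:crude}, \eqref{eq:meanvalue} and \eqref{eq:uniform} give $p_d(X)\ge(1-O_d(\delta^2))p_d(U_N)$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that no $d_0$ and $c$ work. Then there is a sequence $(d,N,X)$ with $d\to\infty$ and $\rho(X)\le1/N$, whose $j$th term satisfies
\begin{equation}\label{eq:contra}
p_d(X)>\big(1-j^{-1}\delta(\delta+1/N)\big)p_d(U_N).
\end{equation}
By \eqref{eq:uniform}, $p_d(X)\ge\tp_d(U_N)-o(\kappa)\ge c\kappa$. The quantities $p_d$, $\rho$ and $\delta$ are invariant under invertible affine maps. By Theorem \ref{thm:inverse}, we may therefore assume that the sequence is tame.

First apply Lemma \ref{lem:trim}(i) with $R=d^{1/100}$, and Theorem \ref{thm:lattice} to the resulting $X^*$. With $\eps=\P(X^*\notin I)$, we get
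\[
\tp_d(U_N)-o(\kappa)\le\tp_d(X^*)\le\tp_d(U_N)-c\eps^2\kappa+o(\kappa).
\]
Hence $\eps\to0$. After integer translations, $\P(X\notin[1:N])\to0$, and the sequence is still tame.

Now choose a new $R\to\infty$, so slowly that $R\le d^{1/100}$ and $\P(X\notin[1:N])\le R^{-6}$. Let $\eta$, $X^*$, $I$ and $\eps$ refer to this choice. Lemma \ref{lem:trim}(ii) and Theorem \ref{thm:lattice} give
\[
p_d(X)-p_d(U_N)\le\big((C-M)\eta-c\,\eps(\eps+1/N)\big)\kappa.
\]
Take $M=C+1$. Since $\delta\le\P(X\notin I)\le\eps+\eta$, we have $\delta(\delta+1/N)\le\eps(\eps+1/N)+4\eta$. By \eqref{eq:uniform}, it follows that
\[
p_d(X)-p_d(U_N)\le-c\,\delta(\delta+1/N)\,p_d(U_N),
\]
which contradicts \eqref{eq:contra} for large $j$. This proves \eqref{eq:main}. The equality case follows from affine invariance and $p_d(U_N)>0$.
\end{proof}

\appendix
\section{Appendix}

\subsection*{The covariance determinant}

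For $G=K_n$, the determinant below was computed by \citet{GMS}. In that case the $a_k$ are $n-2$ and $0$, with multiplicities $n-1$ and $m-n$. The determinant need not increase factor by factor with the variance, so its monotonicity requires an argument.

\begin{proposition}\label{prop:cov}
There are $a_1,\dots,a_{m-1}\ge0$, depending only on $G$, such that for $s=(\Var X)^2$ and $w=\mu_4(X)$,
\[
\det\Var(\bV)=\Phi(s,w):=m\prod_{k=1}^{m-1}\big(4s+a_k(w-s)\big).
\]
All eigenvalues of $\Var(\bV)$ are at least $4s$. Moreover, if $0<s_0\le w_0\le2s_0$, $s\ge s_0$ and $w\ge\max(s,w_0)$, then
\[
\Phi(s,w)\ge(s/s_0)^{1/3}\Phi(s_0,w_0).
\]
\end{proposition}

\begin{proof}
Centre $X$, and extend $t\in\R^{m-1}$ by a coordinate $t_{12}$ so that $\sum t_{ij}=0$. The variables $X_i^2$ and $X_iX_j$, $i<j$, are uncorrelated, so
\[
\Var(t\cdot\bV)=4s\sum_{ij}t_{ij}^2+(w-s)\sum_i\Big(\sum_{j\sim i}t_{ij}\Big)^2.
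\]
This gives the eigenvalue bound, since $w\ge s$. In the original $m-1$ coordinates, the form $\sum t_{ij}^2$ has determinant $m$. The product formula follows, with $a_k$ the eigenvalues of the form $\sum_i(\sum_{j\sim i}t_{ij})^2$ on the hyperplane $\sum t_{ij}=0$ of $\R^m$.

On all of $\R^m$, this form has trace $2m$. Its value at the unit normal of the hyperplane is $\sum_i\deg(i)^2/m\ge2$. Hence the mean of the $a_k$ is at most $2$. For $z=w/s-1\ge0$, the function $a\mapsto(4-a)/(4+az)$ is convex and decreasing on $[0,\infty)$. By Jensen's inequality,
\[
\partial_s\log\Phi=\frac1s\sum_k\frac{4-a_k}{4+a_kz}\ge\frac{m-1}{s+w}.
\]
Clearly $\partial_w\log\Phi\ge0$. Along the path $y\mapsto(y,\max(y,w_0))$, $s_0\le y\le s$, the derivative of $\log\Phi$ is thus at least $1/(3y)$. Integrate, and then raise the second coordinate to $w$.
\end{proof}

\subsection*{Decay of the characteristic function}

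\begin{proposition}\label{prop:decay}
For a tame sequence, and with $\xi$ as in \eqref{eq:xi}, we have $1-|\varphi(\Theta)|\ge c\min(1,|\xi|^2)$ for all $\Theta$.
\end{proposition}

\begin{proof}
Let $Y^\circ$ equal $Y$ if $Y\in\Z$, and $0$ otherwise. Define $Z^\circ$ in the same way. We first show that
\begin{equation}\label{eq:linear}
\E\|\alpha Y^\circ\|^2\ge c\min(1,N\|\alpha\|)^2\qquad(\alpha\in\T).
\end{equation}
If not, then along a subsequence there are $\alpha\ne0$ with $u:=(\E\|\alpha Y^\circ\|^2)^{1/2}=o(\min(1,N\|\alpha\|))$. Fix an integer $t\ge1$ with $\P(|Y|>tN)\le0.01$, and consider
\[
h(\gamma):=\big|\E[\ee(\gamma X);\ X\in\Z]\big|^2=\E\cos(2\pi\gamma Y^\circ)+o(1).
\]
By Parseval's identity, $\int_\T h\le2/N$, so $\{h\ge1/2\}$ has measure at most $4/N$. Since $u\to0$, this set contains the arcs of length $1/(10tN)$ centred at $k\alpha$ for $0\le k\le40t$. Two of these arcs must meet. Passing to a further subsequence, we obtain $\alpha=a/q+\beta$, with $a$ and $q$ fixed and $q|\beta|\le1/(10tN)$.

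By (T1), $Y$ is an integer of modulus less than $N/20$ with probability at most $0.6+o(1)$. Hence $N/20\le|Y^\circ|\le tN$ with probability at least $1/3$. On this event,
\[
q\|\alpha Y^\circ\|\ge\|q\alpha Y^\circ\|=q|\beta Y^\circ|\ge q|\beta|N/20.
\]
Thus $N|\beta|\le35u\to0$. By tightness, $\|aY^\circ/q\|\to0$ in probability, and (T3) forces $a/q\in\Z$. Then $N\|\alpha\|\le35u$, contrary to the choice of $\alpha$. This proves \eqref{eq:linear}.

For every $\gamma\in\T$,
\[
\tfrac14\min(1,N\|\gamma\|)\le\max_{1\le k\le N}\|k\gamma\|\le\min(1,N\|\gamma\|).
\]
Applying \eqref{eq:linear} twice, we therefore get
\[
\E\|\alpha Y^\circ Z^\circ\|^2\ge c\max_{k\le N}\E\|k\alpha Z^\circ\|^2\ge c\max_{k\le N}\min(1,N\|k\alpha\|)^2\ge c\min(1,N^2\|\alpha\|)^2.
\]
Since $1-\cos2\pi x\ge8\|x\|^2$, it follows that $1-\psi(\theta)\ge c\min(1,N^2\|\theta(1)\|)^2$. Write $(\theta_{ij}(1))_{ij}=\lambda'+\xi'/N^2$, where $\lambda'\in\{0,\frac12\}^{m-1}$ and $\xi'$ is as short as possible. By \eqref{eq:CS},
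\[
1-|\varphi(\Theta)|\ge c\min(1,|\xi'|^2).
\]
If the proposition failed, there would thus be a subsequence, and points $\Theta$, with $|\varphi(\Theta)|\to1$, $\xi'\to0$ and $\lambda'\notin\Lambda$. By (T2) and \eqref{eq:parity},
\[
\varphi(\Theta)=\big(\E[(-1)^X;\ X\in\Z]\big)^{|S(\lambda')|}+o(1),\qquad|S(\lambda')|\ge1.
\]
The square of the base is $2\P(Y\in2\Z)-1+o(1)$, which stays away from $1$ by (T3). This is a contradiction.
\end{proof}

\end{document}
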